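# The Kernels for Which Monotone Variational-Like Inequalities Are Solvable

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variational-like inequality replaces the difference $u-x$ by a kernel $\tau(u,x)$. Let $K\subset\mathbf R^n$, $n\ge2$, be compact with nonempty interior, and let $\tau:K\times K\to\mathbf R^n$ be continuous, zero on the diagonal, and one-to-one in $u$. We prove that the inequality is solvable for every continuous perturbation of every maximal $\tau$-monotone mapping if and only if
$$\tau(u,x)=s(u,x)\,A(x)\,(g(u)-g(x)),$$
where $g$ is a homeomorphism of $K$ onto a convex set, $A$ is a continuous field of invertible matrices, and $s$ is positive and symmetric. Suppose in addition that the sets $\tau(K,x)$ are star-shaped about the origin and that, on the interior, $\tau$ is $C^2$ with invertible derivative in $u$. Then solvability of the unperturbed problems alone forces this form. A characterization of the skew, strictly monotone kernels satisfying Minty's surjectivity theorem follows.

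## 1. Introduction

In the classical theory of variational inequalities, maximal monotonicity can take the place of continuity. On a compact convex set, a maximal monotone problem has a solution, and it still has one after any continuous perturbation (Minty [11], Debrunner and Flor [6], Browder [1]).

Parida and Sen [13] replaced the difference $u-x$ by a kernel $\tau(u,x)$, as Hanson [7] had done in the gradient inequality, and introduced $\tau$-monotone mappings. Yao [14] incorporated such kernels into a generalized quasi-variational inequality, with the aims of enlarging the class of tractable problems and dispensing with convexity. His existence theorems rest on a fixed point theorem for upper continuous mappings with contractible values. Monotonicity enters them as a source of coercivity.

This leaves open the question that decides how much the kernel adds to the monotone theory: *for which sets $K$ and kernels $\tau$ does maximal $\tau$-monotonicity itself produce solutions?*

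We answer it when $K\subset\mathbf R^n$, $n\geq 2$, is compact with nonempty interior and $\tau$ is continuous, zero on the diagonal, and one-to-one in its first argument. The perturbed existence theorem holds exactly for the kernels displayed in the abstract (Theorem 4.3). No smoothness, convexity or metric structure is assumed. For star-shaped $C^2$ kernels with invertible derivative in the first argument, the unperturbed existence theorem already characterizes the same class (Theorem 4.4). Every inequality with a kernel of this class becomes an ordinary one after a change of variables.

The closest earlier results known to us concern particular geometries. Crandall and Liggett [4] showed that maximal accretive operators may fail the range condition, and Cernès [2] showed that this failure is typical of non-Hilbert norms. Chaipunya [3] obtained negative and partial positive answers to the corresponding question in CAT(0) spaces. Kristály, Li, López and Nicolae [9] proved that a Hadamard manifold is Euclidean if the components of its inverse exponential map are affine. In these settings the geodesics are given in advance. Here they must be constructed from solvability.

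Three classical ideas are adapted in the proof: Ceva's theorem, the description of infinitesimal motions of frameworks by bivectors (Crapo and Whiteley [5]), and the continuation of local Killing fields (Nomizu [12]).

Section 2 fixes the notation. Section 3.1 formulates the problem and proves sufficiency. Section 3.2 derives a system of segments from solvability, and Section 3.3 derives an extension property. Section 4 completes the classification, and Section 5 gives applications.

## 2. Notations and Preliminaries

Throughout, $n\ge2$ and $K\subset\mathbf R^n$ is compact with nonempty interior $\Omega$. We write $\operatorname{cone}(a,b)=\mathbf R_+a+\mathbf R_+b$ and $\operatorname{Co}$ for the convex hull. Cones contain the origin. Two vectors are *opposite* if they are nonzero and negative multiples of each other.

**Definition 2.1** A *kernel* is a continuous map $\tau:K\times K\to\mathbf R^n$ such that, for every $x\in K$, $\tau(x,x)=0$ and $\tau_x=\tau(\cdot,x)$ is one-to-one.

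By invariance of domain, $\tau_x$ is an open map on $\Omega$ and $\tau_x(\Omega)=\operatorname{int}\tau_x(K)$. For indexed points we write $\tau_i$ for $\tau_{x_i}$.

**Definition 2.2** A kernel is *star-shaped* if every $\tau_x(K)$ is star-shaped about $0$. It then has *segments*
$$[x,u]=\tau_x^{-1}\{t\tau_x(u):0\le t\le1\},\qquad (x,u)=[x,u]\setminus\{x,u\}.$$
It is *geodesic* if, moreover, $[x,u]=[u,x]$ for all $x,u\in K$, and $\tau_z(x),\tau_z(u)$ are opposite whenever $z\in(x,u)$. A geodesic kernel is *straight* if
$$\tau_p([x,u])\subset\operatorname{cone}(\tau_p(x),\tau_p(u))\qquad\forall\,p\in\Omega,\ x,u\in K.\tag{1}$$

**Lemma 2.3** *Let $\tau$ be star-shaped. Then $\tau_x^{-1}(t\tau_x(u))$ is continuous in $(x,u,t)\in K\times K\times[0,1]$. If $u\in\Omega$, then $[x,u]\setminus\{x\}\subset\Omega$. The set $\Omega$ is dense in $K$, and both sets are contractible.*

**Proof.** The first map has a closed graph and takes values in the compact set $K$. For $0<t\le1$, the set $t\tau_x(\Omega)$ is open and lies in $\tau_x(K)$, hence in $\tau_x(\Omega)$. This gives the second assertion and the density. It also shows that $\tau_x(\Omega)$, like $\tau_x(K)$, is star-shaped when $x\in\Omega$. □

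**Lemma 2.4** *Let $\tau$ be geodesic.*

(i) *Every subarc of a segment is a segment, and $\tau_p$ maps any segment containing $p$ into a line through $0$.*

(ii) *If $z\in\Omega$ and $\Lambda$ is a line through $0$, then $\tau_z^{-1}(\Lambda)$ is a segment. In particular, if $\tau_z(x)$ and $\tau_z(u)$ are opposite, then $z\in(x,u)$.*

(iii) *The inclusion (1) holds when $p,x,u$ lie on a common segment. If it holds for all $p,x,u\in\Omega$, then $\tau$ is straight.*

**Proof.** (i) Initial subarcs are segments by definition, and segments can be reversed. A segment $[x,u]$ containing $p$ is therefore $[p,x]\cup[p,u]$.

(ii) Let $\tau_z(b),\tau_z(b')$ be the ends of the interval $\Lambda\cap\tau_z(K)$. Let $\tau_b(b'')$ be the farthest point of $\tau_b(K)$ on the ray through $\tau_b(z)$. Then $b''\notin\Omega$, so $z\in(b,b'')$. Thus $\tau_z(b'')$ is opposite to $\tau_z(b)$, which gives $b''\in[z,b']=[b',z]$. By Lemma 2.3, $b''=b'$. Hence $\tau_z^{-1}(\Lambda)=[z,b]\cup[z,b']=[b,b']$.

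(iii) The first assertion follows from (i). If $p\notin[x,u]$, then $\tau_p(x),\tau_p(u)$ are nonzero and, by (ii), not opposite. So (1) passes to the limit when $x,u$ are approximated from $\Omega$. □

**Lemma 2.5** *Let $\tau$ be straight, $p,z\in\Omega$, $Y\subset K$, and let $Q$ be a convex cone. If $\tau_p(Y)\subset Q$ and $0\in\operatorname{Co}\tau_z(Y)$, then $\tau_p(z)\in Q$.*

**Proof.** By (1), $C=\tau_p^{-1}(Q)$ contains the segment between any two of its points. Suppose $z\notin C$. For $x,u\in C$, the connected set $\tau_z([x,u])$ avoids $0$, lies in $\operatorname{cone}(\tau_z(x),\tau_z(u))$, and contains both generators. So the generators are not opposite, and the set meets every ray of the cone. Hence $\{t\tau_z(u):t>0,\ u\in C\}$ is convex. It contains $\tau_z(Y)$ but not $0$, a contradiction. □

We shall use the following classical result.

**Theorem 2.6** (Debrunner and Flor [6]) *Let $C\subset\mathbf R^n$ be nonempty, compact and convex, let $M\subset C\times\mathbf R^n$ be monotone, and let $\varphi:C\to\mathbf R^n$ be continuous. Then $M\cup\{(\xi,\varphi(\xi))\}$ is monotone for some $\xi\in C$.*

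## 3. The Monotone Variational-Like Inequality Problem

### 3.1. Problem Formulation and an Existence Theorem

We identify a point-to-set mapping $F$ from $K$ into $\mathbf R^n$ with its graph, and write $\operatorname{dom}F=\{x:F(x)\ne\emptyset\}$. Following [13, 14], $F$ is *$\tau$-monotone* if
$$\langle y,\tau_x(u)\rangle+\langle v,\tau_u(x)\rangle\le0\qquad\forall\,(x,y),(u,v)\in F.$$
It is *maximal* if it has no proper $\tau$-monotone extension in $K\times\mathbf R^n$. Maximal extensions exist by Zorn's lemma, and they are closed.

Given a continuous $f:K\to\mathbf R^n$, the problem $VLI(F,f)$ is to find $\bar x\in K$ and $\bar y\in F(\bar x)$ such that
$$\langle\bar y+f(\bar x),\tau(u,\bar x)\rangle\ge0\qquad\forall\,u\in K.$$
This is the problem $GVIP(F,\theta,\tau,K,\mathbf R^n)$ of [14] with $\theta(x,y)=y+f(x)$. We study two properties of a kernel.

**(S)** $VLI(F,f)$ is solvable for every maximal $\tau$-monotone $F$ and every continuous $f$.

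**(S₀)** $VLI(F,0)$ is solvable for every maximal $\tau$-monotone $F$.

Call $z\in K$ a *Minty point* of $F$ if $\langle y,\tau_x(z)\rangle\le0$ for all $(x,y)\in F$.

**Lemma 3.1.1** *If $F$ is maximal $\tau$-monotone, then $\bar x$ solves $VLI(F,f)$ if and only if $-f(\bar x)\in F(\bar x)$. Consequently,* (S₀) *holds if and only if every $\tau$-monotone mapping has a Minty point.*

**Proof.** Let $(\bar x,\bar y)$ be a solution. For $(u,v)\in F$,
$$\langle-f(\bar x),\tau_{\bar x}(u)\rangle+\langle v,\tau_u(\bar x)\rangle\le\langle\bar y,\tau_{\bar x}(u)\rangle+\langle v,\tau_u(\bar x)\rangle\le0.$$
Maximality gives $-f(\bar x)\in F(\bar x)$. The converse is clear. Finally, the Minty points of a maximal mapping are exactly its zeros, and they are Minty points of all its subsets. □

**Definition 3.1.2** A kernel is *projective* if
$$\tau(u,x)=s(u,x)\,A(x)\,(g(u)-g(x))\qquad\forall\,u\ne x,\tag{2}$$
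where $g$ is a homeomorphism of $K$ onto a convex subset of $\mathbf R^n$, $A:K\to GL(n,\mathbf R)$ is continuous, and $s(u,x)=s(x,u)>0$.

**Theorem 3.1.3** *Every projective kernel satisfies* (S).

**Proof.** By (2) and the symmetry of $s$, a mapping $F$ is $\tau$-monotone if and only if $\{(g(x),A(x)^Ty):(x,y)\in F\}$ is monotone. Apply Theorem 2.6 with $\varphi(g(x))=-A(x)^Tf(x)$. It gives $\bar x$ such that $F\cup\{(\bar x,-f(\bar x))\}$ is $\tau$-monotone. If $F$ is maximal, $\bar x$ is a solution. □

### 3.2. Solvability and Straightness

We first construct segments from (S), using only continuity.

**Lemma 3.2.1** *Assume* (S). *Let $F$ be maximal $\tau$-monotone, and let $x\neq u$ belong to $\operatorname{dom}F$. Then the closure $D$ of $\operatorname{dom}F$ contains a compact connected set $\Gamma\ni x,u$ such that $\tau_w(x),\tau_w(u)$ are opposite for all $w\in\Gamma\setminus\{x,u\}$.*

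**Proof.** The set $B=\{w\in D:0\in\operatorname{Co}\{\tau_w(x),\tau_w(u)\}\}$ is compact and contains $x,u$. It suffices to show that they lie in one component of $B$.

Otherwise $B$ is the union of disjoint compact sets $B_1\ni x$ and $B_0\ni u$. Choose a continuous $\phi:K\to[0,1]$ equal to $i$ on $B_i$, and put
$$v(w)=(1-\phi(w))\tau_w(x)+\phi(w)\tau_w(u).$$
This vector is nonzero on $B_1$, on $B_0$ and on $D\setminus B$. So $\|v\|$ has a positive minimum on $D$.

Fix $y\in F(x)$ and $y'\in F(u)$. For each $R>0$, (S) gives $w\in D$ with $Rv(w)\in F(w)$. By monotonicity,
$$R\|v(w)\|^2\le-(1-\phi(w))\langle y,\tau_x(w)\rangle-\phi(w)\langle y',\tau_u(w)\rangle.$$
The right side is bounded independently of $R$, a contradiction. □

**Theorem 3.2.2** *A kernel satisfying* (S) *is straight.*

**Proof.** Let $x\ne u$. Assign to $x$ the half-space $\{y:\langle y,\tau_x(u)\rangle\le0\}$ and to $u$ the half-space $\{y:\langle y,\tau_u(x)\rangle\le0\}$. This mapping is $\tau$-monotone. Let $F$ be a maximal extension.

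If $w\in\operatorname{dom}F$, then $\langle\cdot,\tau_x(w)\rangle$ is bounded above on the first half-space, so $\tau_x(w)\in\mathbf R_+\tau_x(u)$. Thus $\tau_x$ maps the set $\Gamma$ of Lemma 3.2.1 homeomorphically onto an interval of this ray containing $0$ and $\tau_x(u)$. It follows that $\tau$ is star-shaped and that $\Gamma$ is an arc with end point $x$. By symmetry $u$ is its other end point, and $\Gamma=[x,u]=[u,x]$. Hence $\tau$ is geodesic.

Now let $p,x,u\in\Omega$ with $x\neq u$. Put $Q=\operatorname{cone}(\tau_p(x),\tau_p(u))$ and $Q^\circ=\{y:\langle y,q\rangle\le0\ \forall q\in Q\}$. The set
$$\{(x,0),(u,0)\}\cup(\{p\}\times Q^\circ)$$
is $\tau$-monotone, and the domain of a maximal extension lies in the closed set $\tau_p^{-1}(Q)$. Take $\Gamma$ from Lemma 3.2.1 for this extension.

By Lemmas 2.3 and 2.4(ii), $\Gamma\cap\Omega=\Gamma\cap[x,u]$. This set is nonempty, open and closed in $\Gamma$, so $\Gamma\subset[x,u]$. Being connected and containing both ends, $\Gamma$ equals $[x,u]$. This proves (1) for interior points, and Lemma 2.4(iii) completes the proof. □

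Without perturbations, all our information will come from triangles.

**Lemma 3.2.3** *Assume* (S₀). *Let $x_0,x_1,x_2\in K$, with indices modulo $3$, and suppose $\tau_i(x_{i+1}),\tau_i(x_{i+2})$ are linearly independent for each $i$. Given $m_0,m_1,m_2>0$, put $v_i=\sum_jm_j\tau_i(x_j)$. Then there is $z\in K$ with*
$$\tau_i(z)\in\operatorname{cone}(\tau_i(x_{i+1}),v_i),\qquad i=0,1,2.$$

**Proof.** The mapping
$$F(x_i)=\{y:\langle y,\tau_i(x_{i+1})\rangle\le-m_{i+2},\ \langle y,\tau_i(x_{i+2})\rangle\le m_{i+1}\}$$
is $\tau$-monotone. A Minty point $z$ must satisfy $\tau_i(z)=\alpha\tau_i(x_{i+1})+\beta\tau_i(x_{i+2})$ with $\alpha,\beta\ge0$ and $\beta m_{i+1}\le\alpha m_{i+2}$. This is the assertion. □

**Theorem 3.2.4** *Let $\tau$ be a star-shaped kernel which is $C^2$ on $\Omega\times\Omega$, with $\partial_u\tau(u,x)$ invertible there. If* (S₀) *holds, then $\tau$ is straight.*

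**Proof.** *Step 1: thin triangles.* Fix distinct $p,c\in\Omega$, and use $\tau_c$ as a coordinate system on $K$. For $x$ near $c$, replace $\tau_x$ by $\partial_u\tau(x,x)^{-1}\tau_x$. This does not affect the inclusions of Lemma 3.2.3. The normalized kernel is $C^1$, the point $c$ is the origin, and $\tau_c$ is the identity. Taylor's formula in $u$ gives
$$\tau_x(u)=u-x+o(\|u-x\|^2)\qquad\text{as }u,x\to0.\tag{3}$$
Put $e=\tau_c(p)$ and $T=(\tau_p'(0))^{-1}\tau_p$. Then
$$T(u)=k+u+B(u,u)+o(\|u\|^2),\tag{4}$$
with $B$ bilinear. The vector $k\ne0$ is tangent to $[p,c]$ at $c$ and points away from $p$.

Choose $w\notin\mathbf Re\cup\mathbf Rk$. For small $\varepsilon>0$, apply Lemma 3.2.3 to
$$x_0=p,\quad x_1=-\varepsilon w,\quad x_2=\varepsilon w,\qquad(m_0,m_1,m_2)=(2\varepsilon,1,1),$$
and let $z$ be the resulting point. The cones containing $\tau_1(z)$ and $\tau_2(z)$ converge to
$$C_1=\operatorname{cone}(w,e+w),\qquad C_2=\operatorname{cone}(e,e-w).$$
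Since $C_1\cap C_2=\{0\}$, we have $z\to0$. For the same reason $\|\tau_1(z)\|=O(\|\tau_1(z)-\tau_2(z)\|)=O(\varepsilon)$, so $z=O(\varepsilon)$.

Let $\zeta$ be a limit point of $z/\varepsilon$. By (3), $\zeta+w\in C_1$ and $\zeta-w\in C_2$. Hence
$$\zeta=ae+bw,\qquad|a-1|\le b\le1.$$
The inclusion at $p$ says
$$T(z)=\alpha T(x_1)+\beta T(x_2),\qquad\alpha\ge\beta\ge0.\tag{5}$$
By (4), $\alpha+\beta\to1$, and $\zeta+b'w\in\mathbf Rk$ for some $b'\ge0$. Thus $ae+(b+b')w\in\mathbf Rk$.

If $a=0$, then $b=1$ and $w\in\mathbf Rk$, which is false. So $a>0$ and $e\in\mathbf Rk-\mathbf R_+w$. The same argument applies to $-w$, and therefore $e\in\mathbf Rk$. This forces $b=b'=0$ and $a=1$. We have proved
$$e\in\mathbf Rk,\qquad z=\varepsilon e+o(\varepsilon).\tag{6}$$

*Step 2: $\tau$ is geodesic.* Return to the original coordinates and kernel. For distinct $c,p\in\Omega$, let $\nu(c,p)$ be the unit vector in the direction of $\partial_u\tau(c,c)^{-1}\tau_c(p)$. It is a $C^1$ function. By (6), it is tangent to $[p,c]$ at $c$. It points toward $p$ when $p$ is near $c$, and hence always, because the pairs of distinct points of $\Omega$ form a connected set.

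On this set of pairs consider the vector fields
$$\xi(x,u)=(\nu(x,u),0),\qquad\eta(x,u)=(0,\nu(u,x)).$$
The flow of $\eta$ moves $u$ along $[x,u]$, so it leaves $\nu(x,u)$ unchanged. Likewise the flow of $\xi$ leaves $\nu(u,x)$ unchanged. Hence $[\xi,\eta]=0$, and the flow of $\xi$ preserves $\eta$.

Fix distinct $x,u\in\Omega$ and put $u_t=\tau_x^{-1}(t\tau_x(u))$ for $0<t\le1$. Let $\sigma_t:[0,l(t)]\to\Omega$ traverse $[u_t,x]$ from $x$ to $u_t$ at unit speed. The length $l(t)$ is continuous and tends to $0$ with $t$.

For $r<l(t)$, the time $r$ flow of $\xi$ takes $(x,u_t)$ to $(\sigma_t(r),u_t)$. The curve $t\mapsto(x,u_t)$ is tangent to $\eta$, and so is its image. Therefore $\partial_t\sigma_t(r)=0$ whenever $r<l(t)$.

Let $m(t)$ be the minimum of $l$ on $[t,1]$, attained at $t^*$. The curves $\sigma_1$ and $\sigma_{t^*}$ agree on $[0,m(t)]$, so $\sigma_1(m(t))=u_{t^*}\in[x,u]$. Since $m$ takes every value in $(0,l(1)]$, we obtain $[u,x]\subset[x,u]$. Equality follows by symmetry.

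At $z\in(x,u)$, the vectors $\nu(z,x)$ and $\nu(z,u)$ are the two unit tangents of this arc. So $\tau_z(x),\tau_z(u)$ are opposite. Both conclusions extend to $x,u\in K$ by Lemma 2.3.

*Step 3: $\tau$ is straight.* Return to the setting of Step 1, where now any $w\notin\mathbf Re$ is allowed. Let $\pi$ be the quotient map modulo $\operatorname{span}(e,w)$, and let $e'$ be the derivative of $x\mapsto\tau_x(p)$ at $0$ in the direction $w$. By (3) and (6),
$$\tau_1(z)=(\varepsilon+o(\varepsilon))\tau_1(p)+O(1)\tau_1(x_2).$$
Applying $\pi$ gives $\pi z=-\varepsilon^2\pi e'+o(\varepsilon^2)$. The inclusion at $x_2$ similarly gives $\pi z=\varepsilon^2\pi e'+o(\varepsilon^2)$. Hence $\pi z=o(\varepsilon^2)$, and (4)–(6) yield $\pi B(e,e)=\pi B(w,w)$.

By Step 2, $T(te)\in\mathbf Rk$ for $0\le t\le1$, so $\pi B(e,e)=0$. Consequently the curve $t\mapsto T(tw)$ satisfies $T''\in\operatorname{span}(T,T')$ at $t=0$, and $T\wedge T'\ne0$ there.

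Now let $p,x,u\in\Omega$ not lie on a common segment. For each $c\in[x,u]$, the coordinates $\tau_c$ carry $[x,u]$ into a line $\mathbf Rw$. By Lemma 2.4(ii), $w\notin\mathbf Re$. Thus the curve $P=\tau_p|_{[x,u]}$, in a regular $C^2$ parametrization, satisfies $P\wedge P'\ne0$ and $P''\in\operatorname{span}(P,P')$ everywhere.

It follows that $P$ stays in a fixed plane and that its direction turns strictly monotonically. It never reaches the direction opposite to its initial one, by Lemma 2.4(ii). This proves (1) for $p,x,u$, and Lemma 2.4(iii) applies. □

### 3.3. Simplices and Monotone Extension

*Throughout this subsection, $\tau$ is straight and satisfies* (S₀).

A set $Y\subset K$ *surrounds* $z\in\Omega$ if $\tau_z(Y)$ positively spans $\mathbf R^n$. The points surrounded by $Y$ form an open set $V(Y)$. A *simplex* is a set $\Sigma=\{x_0,\dots,x_n\}\subset\Omega$ with $V(\Sigma)\ne\emptyset$. Every $z\in\Omega$ is surrounded by simplices in any given neighborhood of $z$, and also by a simplex with any prescribed vertex in $\Omega\setminus\{z\}$.

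Fix a simplex $\Sigma$ and write $V=V(\Sigma)$. By Lemma 2.5, the open set $\tau_i(V)$ lies in the cone generated by the $n$ vectors $\tau_i(x_j)$, $j\ne i$. These vectors therefore form a basis. Define $\lambda_{ij}$ on $K$ by
$$\tau_i(u)=\sum_{j\ne i}\lambda_{ij}(u)\tau_i(x_j).$$
Then $\lambda_{ij}>0$ on $V$. The next lemma is a form of Ceva's theorem.

**Lemma 3.3.1** *On $V$ we have $\lambda_{ij}\lambda_{jk}\lambda_{ki}=\lambda_{ik}\lambda_{kj}\lambda_{ji}$ for all distinct $i,j,k$.*

**Proof.** Otherwise, after relabeling, $\lambda_{01}\lambda_{12}\lambda_{20}<\lambda_{02}\lambda_{10}\lambda_{21}$ at some $z\in V$. Take $i\in\{0,1,2\}$ modulo $3$. We can choose $m_0,m_1,m_2>0$ such that $z$ belongs to none of the three sets
$$H_{i+2}=\{u:m_{i+1}\lambda_{i,i+2}(u)\le m_{i+2}\lambda_{i,i+1}(u)\}.$$
For $j\ge3$ put $H_j=\{u:\lambda_{0j}(u)\le0\}$. Let $q$ be the point supplied by Lemma 3.2.3. For every $j\in\{0,\dots,n\}$, the set $H_j$ contains $q$ and $\Sigma\setminus\{x_j\}$, but not $z$.

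The vectors $\tau_z(x_j)$ span $\mathbf R^n$ and have a strictly positive linear dependence. So we can write $-\tau_z(q)=\sum t_j\tau_z(x_j)$ with all $t_j\ge0$ and some $t_j=0$. For that $j$, Lemma 2.5 gives $z\in H_j$, a contradiction. □

**Lemma 3.3.2** *Let $z,z'\in V$.*

(i) *If $\tau_k(z')$ is a positive multiple of $\tau_k(z)$, then the array $(\lambda_{ij}(z'))$ arises from $(\lambda_{ij}(z))$ by multiplying each row $i$ by some $r_i>0$ and column $k$ by some $\rho>0$.*

(ii) *If corresponding rows of the two arrays are all proportional, then $z=z'$.*

**Proof.** (i) By symmetry assume $z\in[x_k,z']$. Row $k$ is multiplied by a positive constant. For $i\ne k$, (1) gives $\tau_i(z)\in\operatorname{cone}(\tau_i(x_k),\tau_i(z'))$. Hence the entries of row $i$ outside column $k$ are multiplied by a common $r_i>0$. Write $r_i\rho_i$ for the factor in column $k$. Lemma 3.3.1, applied at $z$ and $z'$, gives $\rho_i=\rho_j$ for all $i,j\ne k$.

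(ii) For each $i$, the points $x_i,z,z'$ lie on a common segment. If $z\ne z'$, all the vectors $\tau_z(x_i)$ lie in $\mathbf R\tau_z(z')$, which is impossible. □

**Lemma 3.3.3** *Let $z\in V$ and $\sum_i\mu_i\tau_z(x_i)=0$ with all $\mu_i>0$. Then $\mu_i\lambda_{ij}(z)=\mu_j\lambda_{ji}(z)$ for $i\ne j$.*

**Proof.** Choose $k\ne i,j$ and $z'\in V$ with $z\in(x_k,z')$. Since $\tau_{z'}(z)$ is a positive multiple of $\tau_{z'}(x_k)$, replacing $x_k$ by $z$ gives another simplex surrounding $z'$. Let $\lambda'$ be the array of $z'$ in this new simplex.

The vector $\tau_z(z')$ is opposite to $\tau_z(x_k)$, so $\lambda'_{ki}/\lambda'_{kj}=\mu_i/\mu_j$. By Lemma 3.3.2(i),
$$r_i^{-1}\tau_i(z')=\rho\,\tau_i(z)+(1-\rho)\sum_{l\ne i,k}\lambda_{il}(z)\tau_i(x_l),$$
and the same holds with $j$ in place of $i$. Therefore
$$\frac{\lambda'_{ij}}{\lambda'_{ik}}=\frac{1-\rho}{\rho}\lambda_{ij}(z),\qquad\frac{\lambda'_{ji}}{\lambda'_{jk}}=\frac{1-\rho}{\rho}\lambda_{ji}(z).$$
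These ratios are positive. Substitution in Lemma 3.3.1 for the new simplex gives the result. □

**Theorem 3.3.4** *Let $G\subset\Omega\times\mathbf R^n$ be finite and $\tau$-monotone, and let $z\in V(\operatorname{dom}G)$. Then $G\cup\{(z,v)\}$ is $\tau$-monotone for some $v$.*

**Proof.** We must solve
$$\langle v,\tau_z(x)\rangle\le-\langle y,\tau_x(z)\rangle\qquad\forall\,(x,y)\in G.$$
By positive spanning, the solutions are locally uniformly bounded as $z$ varies in $V(\operatorname{dom}G)$. So the set $U$ of points of $V(\operatorname{dom}G)$ with no solution is open.

Let $z\in U$. Farkas' lemma gives pairs $(x_i,y_i)\in G$ and numbers $\mu_i>0$, $0\le i\le m$, with
$$\sum\mu_i\tau_z(x_i)=0,\qquad\sum\mu_i\langle y_i,\tau_i(z)\rangle>0.$$
Choosing an extreme ray of the cone of nonnegative dependences, we may assume that the $\tau_z(x_i)$ are minimally linearly dependent. In particular $m\le n$.

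If $m=n$, the $x_i$ form a simplex surrounding $z$. Lemma 3.3.3 then gives the contradiction
$$\sum_i\mu_i\langle y_i,\tau_i(z)\rangle=\sum_{i<j}\mu_i\lambda_{ij}(z)\big(\langle y_i,\tau_i(x_j)\rangle+\langle y_j,\tau_j(x_i)\rangle\big)\le0.$$
So $m<n$. By Lemma 2.5, $\tau_0(z)$ lies in the proper subspace spanned by $\tau_0(x_1),\dots,\tau_0(x_m)$. Thus $U$ is covered by finitely many nowhere dense sets. Being open, it is empty. □

## 4. The Classification of Kernels

Call a single-valued field $y:Y\to\mathbf R^n$, $Y\subset K$, *neutral* if
$$\langle y(x),\tau_x(u)\rangle+\langle y(u),\tau_u(x)\rangle=0\qquad\forall\,x,u\in Y.\tag{7}$$
These fields form a vector space $\mathcal N(Y)$. For $\tau(u,x)=u-x$ they are the infinitesimal rigid motions. Put $N=n(n+1)/2$.

**Lemma 4.1** *Let $\tau$ be straight and satisfy* (S₀). *Then $\mathcal N(K)$ has dimension $N$, consists of continuous fields, and restricts isomorphically onto $\mathcal N(\Sigma)$ for every simplex $\Sigma$.*

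**Proof.** First note a uniqueness principle. If a neutral field vanishes on a nonempty open set $U\subset\Omega$, it vanishes on its whole domain, because $y(x)$ is orthogonal to the open set $\tau_x(U)$.

Let $\Sigma$ be a simplex and $V=V(\Sigma)$. The numbers $\langle y(x_i),\tau_i(x_j)\rangle$ identify $\mathcal N(\Sigma)$ with the skew matrices of order $n+1$. So $\dim\mathcal N(\Sigma)=N$.

Let $y$ be neutral on a finite set $Y$ with $\Sigma\subset Y\subset\Omega$, and let $z\in V\setminus Y$. Extend $y$ and $-y$ to $z$ by Theorem 3.3.4, with values $v$ and $v'$. Adding the inequalities gives $\langle v+v',\tau_z(x_i)\rangle\le0$ for all $i$, so $v'=-v$. The extension is therefore neutral, and $v$ is determined by $y|_\Sigma$. Applying this with $Y=\Sigma$ and then with $Y=\Sigma\cup\{z'\}$, $z'\in V$, we see that every element of $\mathcal N(\Sigma)$ extends uniquely to $\mathcal N(\Sigma\cup V)$.

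Any nonempty open $U\subset\Omega$ contains a simplex $\Sigma'$ with $V(\Sigma')\cap U\ne\emptyset$. A neutral field on $U$ vanishing on $\Sigma'$ vanishes on this intersection, hence on $U$. So $\dim\mathcal N(U)\le N$. With the uniqueness principle, this shows that
$$\mathcal N(\Sigma\cup V)\longrightarrow\mathcal N(U)\ \text{ is an isomorphism for every nonempty open }U\subset V.\tag{8}$$
The germs of neutral fields thus form a locally constant sheaf of rank $N$ on $\Omega$. Since $\Omega$ is simply connected, each germ extends uniquely to a locally neutral field $y$ on $\Omega$.

We show that $y$ is neutral on all of $\Omega$. Fix $x\in\Omega$. Each $z\in\Omega\setminus\{x\}$ is surrounded by a simplex with vertex $x$. By (8), there is a unique vector $v(z)$ with
$$\langle v(z),\tau_x(u)\rangle+\langle y(u),\tau_u(x)\rangle=0\qquad\text{for all $u$ near }z.$$
The function $v$ is locally constant on the connected set $\Omega\setminus\{x\}$, and it equals $y(x)$ near $x$. This proves (7) on $\Omega$.

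Finally, given $z\in K$, choose $u_1,\dots,u_n\in\Omega$ such that the $\tau_z(u_j)$ form a basis. For $x\in\Omega$ near $z$, the equations (7) with $u=u_j$ determine $y(x)$ by a linear system which is continuous and nonsingular at $z$. So $y$ is continuous and extends continuously to $K$, where it is neutral by density.

Thus $\mathcal N(K)$ contains an $N$-dimensional space of continuous fields. A field in $\mathcal N(K)$ vanishing on $\Sigma$ vanishes on $V$, hence on $K$. All the assertions follow. □

**Theorem 4.2** *A straight kernel satisfying* (S₀) *is projective.*

**Proof.** Let $\mathcal N^*$ be the dual of $\mathcal N(K)$. Define $L_x:\mathbf R^n\to\mathcal N^*$ by $(L_xv)(y)=\langle y(x),v\rangle$, and let $W_x$ be its range. The map $L_x$ depends continuously on $x$. Put $\ell(x,u)=L_x\tau_x(u)$. By (7),
$$\ell(x,u)=-\ell(u,x)\in W_x\cap W_u.\tag{9}$$

Fix a simplex $\Sigma$, a point $c\in V(\Sigma)$, and weights $\mu_i$ for $c$ as in Lemma 3.3.3. By Lemma 4.1, the $\ell(x_i,x_j)$ with $i<j$ form a basis of $\mathcal N^*$. Let $E=\mathbf R^{n+1}$, with basis $e_0,\dots,e_n$. By Lemma 3.3.3 we may identify $\mathcal N^*$ with $\bigwedge^2E$ so that
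$$\mu_i\lambda_{ij}(c)\,\ell(x_i,x_j)=e_i\wedge e_j\qquad\forall\,i\ne j.\tag{10}$$

*Step 1: the spaces $W_z$ on an open set.* For $t\in\mathbf R^n$ near $(1,\dots,1)$, define points of $V(\Sigma)$ by
$$z_0=c,\qquad z_k=\tau_k^{-1}(t_k\tau_k(z_{k-1})),\quad k=1,\dots,n.$$
By Lemma 3.3.2(i), up to row factors, the array of $z_k$ is that of $c$ with its columns multiplied by $1,\rho_1,\dots,\rho_k,1,\dots,1$, for certain $\rho_j>0$.

The array of $z_n$ determines each $\rho_j$ continuously, through any row $i\ne0,j$. By Lemma 3.3.2(ii), these numbers determine every $z_k$, and hence $t$. By invariance of domain, as $t$ ranges over a small open cube, the points $z=z_n$ fill an open set $U$. Moreover $d(z)=(1,\rho_1,\dots,\rho_n)$ maps $U$ one-to-one onto an open subset of $\{1\}\times\mathbf R^n$.

For $z\in U$, (10) shows that $\ell(x_i,z)=\sum_j\lambda_{ij}(z)\ell(x_i,x_j)$ is a positive multiple of $e_i\wedge d(z)$. These bivectors span the $n$-dimensional space $d(z)\wedge E$. By (9), $W_z=d(z)\wedge E$, and $L_z$ is one-to-one. Consequently, for distinct $u,u'\in U$, the bivector $\ell(u,u')$ is a nonzero multiple of $d(u)\wedge d(u')$.

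*Step 2: the spaces $W_z$ on $K$.* Let $z\in K$. For $u\in U\setminus\{z\}$ choose $u'\in(z,u)\cap U$. Since $\tau_u(z)$ is a positive multiple of $\tau_u(u')$, the bivector $\ell(z,u)$ is nonzero and decomposable, and its plane contains $d(u)$.

The quadratic map $v\mapsto L_zv\wedge L_zv$ thus vanishes on the open set $\tau_z(U\setminus\{z\})$, hence identically. So the nonzero elements of $W_z$ are decomposable and represent pairwise intersecting projective lines. Such lines are concurrent or coplanar.

Their union contains the points $[d(u)]$, which span the projective space of $E$. The coplanar case therefore requires $n=2$, and then $\dim W_z\le2$ makes the lines concurrent as well. Hence $W_z=\gamma\wedge E'$ for some $\gamma\ne0$ and some subspace $E'\ni\gamma$. Since $E'$ contains all the $d(u)$, it equals $E$. We have shown that
$$W_z=\gamma(z)\wedge E\quad\text{and}\quad L_z\text{ is one-to-one}\qquad\forall\,z\in K.$$
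The projective point $[\gamma(z)]$ is determined by $W_z$ and is continuous in $z$. As $K$ is contractible, we may choose $\gamma(z)$ to be a continuous unit vector.

*Step 3: $[\gamma]$ is one-to-one.* Suppose $[\gamma(x)]=[\gamma(u)]$ with $x\ne u$. For all $p\in U$, with at most one exception, $[\gamma(p)]=[d(p)]\ne[\gamma(x)]$. By (9), both $\ell(p,x)$ and $\ell(p,u)$ are then multiples of $\gamma(p)\wedge\gamma(x)$. So $\tau_p(x)$ and $\tau_p(u)$ are parallel. By Lemma 2.4, the points $p,x,u$ lie on a segment and $\tau_x(p)\in\mathbf R\tau_x(u)$. This is impossible, because $\tau_x(U)$ is open.

*Step 4: the formula.* By (9) and Step 3,
$$\ell(x,u)=s_0(x,u)\,\gamma(x)\wedge\gamma(u)\qquad\forall\,x\ne u,$$
with $s_0$ continuous, symmetric and nowhere zero. The pairs of distinct points of $\Omega$ form a connected dense subset of its domain, so $s_0$ has constant sign. Reversing the sign of the identification (10) if necessary, assume $s_0>0$.

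If $z\in(x,u)$, then $\ell(x,z)$ and $\ell(u,z)$ are positive multiples of $\ell(x,u)$ and $\ell(u,x)$ respectively. Hence $\gamma(z)$ is a positive combination of $\gamma(x)$ and $\gamma(u)$. By connectedness, $\gamma([x,u])$ meets every ray of $\operatorname{cone}(\gamma(x),\gamma(u))$. So $\mathbf R_+\gamma(K)$ is a closed convex cone, and it is pointed by Step 3.

Choose linear coordinates on $E$ whose first coordinate is positive on $\gamma(K)$, and write $\gamma(x)=h(x)(1,g(x))$ with $h>0$. Then $g$ is a homeomorphism of $K$ onto a convex set. Formula (2) holds with
$$s(u,x)=s_0(x,u)h(x)h(u),\qquad A(x)v=L_x^{-1}\big((1,g(x))\wedge(0,v)\big).$$
The matrix $A(x)$ is invertible and continuous in $x$. □

We now obtain the main results.

**Theorem 4.3** *Let $K\subset\mathbf R^n$, $n\ge2$, be compact with nonempty interior. Let $\tau:K\times K\to\mathbf R^n$ be continuous, with $\tau(x,x)=0$ and $\tau(\cdot,x)$ one-to-one for every $x$. The following are equivalent:*

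(i) *$VLI(F,f)$ is solvable for every maximal $\tau$-monotone $F$ and every continuous $f$;*

(ii) *$\tau$ is straight, and $VLI(F,0)$ is solvable for every maximal $\tau$-monotone $F$;*

(iii) *$\tau$ is projective.*

**Proof.** Apply Theorems 3.2.2, 4.2 and 3.1.3 in turn. □

**Theorem 4.4** *Let $K$ and $\tau$ be as in Theorem 4.3. Suppose also that every $\tau(K,x)$ is star-shaped about $0$, and that $\tau$ is $C^2$ on $\Omega\times\Omega$ with $\partial_u\tau$ invertible there. Then $VLI(F,0)$ is solvable for every maximal $\tau$-monotone $F$ if and only if $\tau$ is projective.*

**Proof.** Combine Theorems 3.2.4 and 4.3. □

**Remarks.**

(i) If a kernel as in Theorem 4.4 is not projective, then by compactness some *finite* $\tau$-monotone set has no Minty point. No $\tau$-monotone extension $F$ of that set makes $VLI(F,0)$ solvable.

(ii) The factor $s$ occurs naturally. In the hyperboloid model of hyperbolic space, $\exp_x^{-1}u=(r/\sinh r)(u-x\cosh r)$, where $r$ is the distance from $x$ to $u$. Up to sign, the second factor is the contraction of $x\wedge u$ with $x$. On a closed ball, and in a continuous frame, this kernel is projective with $g$ the Klein coordinates.

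(iii) Some nondegeneracy is needed. On a cube, $\tau(u,x)=(u_1-x_1,0,\dots,0)$ satisfies (S) by Theorem 2.6, but it does not have the form (2). We do not classify such noninjective maps. We also do not know whether the additional hypotheses of Theorem 4.4 can be removed.

## 5. Applications

In this section $K$ and $\tau$ are as in Theorem 4.3.

### 5.1. Reduction to Ordinary Inequalities and the Solution Set

**Corollary 5.1.1** *Suppose that* (S) *holds, or that* (S₀) *holds under the hypotheses of Theorem 4.4. Then, with $g$ and $A$ as in (2):*

(i) *$K$ is homeomorphic to a closed ball.*

(ii) *The substitution $\xi=g(x)$ turns every problem $GQVIP(X,F,\theta,\tau,K,C)$ of [14] into one with the ordinary kernel $\xi'-\xi$, with $\theta$ replaced by $A(x)^T\theta$.*

(iii) *For maximal $\tau$-monotone $F$, the map $g$ carries the solution set of $VLI(F,0)$ onto a nonempty compact convex set.*

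**Proof.** The compact convex set $g(K)$ has nonempty interior, which gives (i). The number $\langle\theta,\tau(u,x)\rangle$ has the sign of $\langle A(x)^T\theta,g(u)-g(x)\rangle$, which gives (ii). In (iii) the solutions are the Minty points of $F$. Their images form the intersection of $g(K)$ with a family of closed half-spaces. □

### 5.2. Resolvents

Resolvent methods for variational-like inclusions use skew, strictly monotone kernels together with a range condition (Lee, Ansari and Yao [10]). Huang and Fang [8] take the range condition as the definition of maximality. In our compact, finite-dimensional setting we can say exactly when it follows from maximality of the graph.

**Theorem 5.2.1** *Suppose that $\tau(u,x)=-\tau(x,u)$ and $\langle\tau(u,x),u-x\rangle>0$ for $u\ne x$. Then $(I+F)(K)=\mathbf R^n$ for every maximal $\tau$-monotone $F$ if and only if $\tau$ is projective.*

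**Proof.** If $\tau$ is projective and $q\in\mathbf R^n$, apply (S) and Lemma 3.1.1 with $f(x)=x-q$.

Conversely, let $F$ be maximal and satisfy the range condition. If $q-x\in F(x)$ and $q-u\in F(u)$, monotonicity gives $\langle u-x,\tau(u,x)\rangle\le0$, so $u=x$. Thus $J=(I+F)^{-1}:\mathbf R^n\to K$ is single-valued. It has a closed graph and is therefore continuous.

For continuous $f$, Brouwer's theorem gives $q$ with $q=J(q)-f(J(q))$. Then $\bar x=J(q)$ satisfies $-f(\bar x)\in F(\bar x)$. Hence (S) holds, and Theorem 4.3 applies. □

### 5.3. Quasiconvex Kernels

Quasiconvexity in the first argument is one of the hypotheses under which [14] obtains solutions. When it holds for every linear functional of the kernel, no smoothness is needed in the classification.

**Theorem 5.3.1** *Let $K$ be convex, and suppose $\langle y,\tau(\cdot,x)\rangle$ is quasiconvex for all $x\in K$ and $y\in\mathbf R^n$. Then* (S₀) *holds if and only if $\tau$ is projective.*

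**Proof.** By separation, $\tau_x$ maps the ordinary segment from $u$ to $u'$ into $\operatorname{Co}\{\tau_x(u),\tau_x(u')\}$. By connectedness and injectivity, it maps it homeomorphically onto that set. Hence $\tau$ is straight, and its segments are the ordinary ones. Apply Theorem 4.3. □

**Example 5.3.2** Let $K$ be the closed unit disk and
$$\tau(u,x)=\frac{u-x}{2+\det(x,u)}.$$
This kernel is linear-fractional in $u$, so it satisfies the hypothesis of Theorem 5.3.1. Let $x_0,x_1,x_2$ be the cube roots of unity in counterclockwise order, and put $\delta=\sqrt3/2$. Define $y_i$ by
$$\langle y_i,x_{i+1}-x_i\rangle=2+\delta,\qquad\langle y_i,x_{i-1}-x_i\rangle=-2+\delta.$$
The three pairs $(x_i,y_i)$ form a $\tau$-monotone set, with equality in each relation. By rotational symmetry $\sum y_i=0$, so for every $z$,
$$\sum_i\langle y_i,z-x_i\rangle=-\sum_i\langle y_i,x_i\rangle=2\delta>0.$$
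There is no Minty point. Thus $VLI(F,0)$ has no solution for any maximal $\tau$-monotone $F$ containing these three pairs, although $K$ is compact and convex and the kernel is analytic and quasiconvex.

## References

[1] F. E. Browder, "Nonlinear maximal monotone operators in Banach space," *Mathematische Annalen* 175 (1968), 89–113.

[2] A. Cernès, "Ensembles maximaux accrétifs et m-accrétifs," *Israel Journal of Mathematics* 19 (1974), 335–348.

[3] P. Chaipunya, "On an open question about the equivalence of monotone maximality and surjectivity condition in CAT(0) spaces: Negative and partially positive answers," arXiv:2610.25080 (2026).

[4] M. G. Crandall and T. M. Liggett, "A theorem and a counterexample in the theory of semigroups of nonlinear transformations," *Transactions of the American Mathematical Society* 160 (1971), 263–278.

[5] H. Crapo and W. Whiteley, "Statics of frameworks and motions of panel structures, a projective geometric introduction," *Structural Topology* 6 (1982), 43–82.

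[6] H. Debrunner and P. Flor, "Ein Erweiterungssatz für monotone Mengen," *Archiv der Mathematik* 15 (1964), 445–447.

[7] M. A. Hanson, "On sufficiency of the Kuhn-Tucker conditions," *Journal of Mathematical Analysis and Applications* 80 (1981), 545–550.

[8] N.-J. Huang and Y.-P. Fang, "A new class of general variational inclusions involving maximal η-monotone mappings," *Publicationes Mathematicae Debrecen* 62 (2003), 83–98.

[9] A. Kristály, C. Li, G. López and A. Nicolae, "What do 'convexities' imply on Hadamard manifolds?" *Journal of Optimization Theory and Applications* 170 (2016), 1068–1074; arXiv:1408.0591.

[10] C.-H. Lee, Q. H. Ansari and J.-C. Yao, "A perturbed algorithm for strongly nonlinear variational-like inclusions," *Bulletin of the Australian Mathematical Society* 62 (2000), 417–426.

[11] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal* 29 (1962), 341–346.

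[12] K. Nomizu, "On local and global existence of Killing vector fields," *Annals of Mathematics* 72 (1960), 105–120.

[13] J. Parida and A. Sen, "A variational-like inequality for multifunctions with applications," *Journal of Mathematical Analysis and Applications* 124 (1987), 73–81.

[14] J.-C. Yao, "Generalized quasi-variational inequality and implicit complementarity problems," Technical Report SOL 89-15, Department of Operations Research, Stanford University, 1989.
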